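# Identifiable Disentanglement from Geometric Inductive Biases without a Known Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Niu, and Zhang (2023) proved that β-structure decoders, whose coordinate vector fields are parallel along one another, are identifiable when all decoders share one closed latent cube and generate the same manifold. We remove the cube. Competing decoders may have arbitrary latent spaces and need only share an arbitrarily small patch of the data manifold. In this setting we give a necessary and sufficient condition for identifiability: it fails exactly in the presence of a flat factor, a pair of factors solving an explicit first-order system, or a doubly additive hypersurface. We also give a pointwise curvature test and a sharp threshold. A generic β-structure with at least three factors is identifiable in this sense, whereas no β-structure with two factors is.

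## 1 Introduction

A disentangled representation assigns one latent dimension to each generative factor. Recovering it without labels requires inductive biases (Locatello et al. 2019). Pan, Niu, and Zhang (2023) proposed two geometric ones. An *α-structure* decoder is a sum of functions of one latent variable each. A *β-structure* decoder is more general, since only the tangential parts of its mixed second derivatives must vanish. Their main theorem says that two β-structure decoders of $[0,r]^K$ onto the same manifold differ by a permutation and coordinatewise bijections.

That theorem needs the whole manifold, including its boundary and corners. It does not apply when the factors are unbounded, when some combinations of factors never occur, or when the learned codes do not fill a cube. For additive decoders, Lachapelle et al. (2023) allow general supports under a linear independence condition on derivatives. Brady et al. (2024) and Matthes, Han, and Shen (2025) extend this to interactions of bounded order. These results do not cover general β-structure decoders.

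We determine exactly when a β-structure decoder is identifiable from every patch of its manifold (Thm. 1). We then give an explicit test (Thm. 2) and show that the generic answer changes between $K=2$ and $K=3$ (Thm. 3). Only the intrinsic metric is used, so the factors may be statistically dependent.

Sec. 2 states the results and Sec. 3 draws consequences for models. Sec. 4 compares them with earlier work, Sec. 5 gives examples, and Sec. 6 concludes. The proofs are in the supplementary.

## 2 Geometric Inductive Biases

**Notations** A *decoder* is a smooth embedding $f:\mathcal Z\to\mathbb R^D$ of a connected open set $\mathcal Z\subset\mathbb R^K$, with $K\ge2$. We identify $\mathcal M=f(\mathcal Z)$ with $\mathcal Z$ through the chart $z=f^{-1}$. Let $G=\langle\cdot,\cdot\rangle$ be the induced metric and $\nabla$ its Levi-Civita connection. Write $X_i=\partial_i=\partial/\partial z^i$, $\nabla_i=\nabla_{X_i}$, and $u^i=dz^i(u)$. Our curvature conventions are $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$ and $R(u,v,x,y)=\langle R(u,v)x,y\rangle$. Put
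$$A_i=\nabla_iX_i,\qquad \kappa_{ij}=R(X_i,X_j,X_j,X_i).$$
Indices $i\ne j$ are *neighbors* at a point if $\kappa_{ij}\neq0$ there. A map is *additive* in a chart if its mixed second partial derivatives vanish.

**Definition 1** (β-structure; Pan, Niu, and Zhang 2023). *A chart is a β-chart if its coordinate fields satisfy $\nabla_iX_j=0$ for all $i\ne j$. We call $f$ a β-decoder if $z$ is a β-chart.*

**Model Identifiability Definition** Two charts *agree* at a point if their coordinate vectors span the same $K$ lines, in some order.

**Definition 2** (strong identifiability). *A β-decoder $f$ is strongly identifiable if every β-chart on every open subset of $\mathcal M$ agrees with $z$ throughout its domain.*

This gives the usual conclusion. Let $g$ be any β-decoder with $K$ latent dimensions and any latent space. Suppose its image contains $f(U)$, where $U\subset\mathcal Z$ is open and convex. The Jacobian of $g^{-1}\circ f$ then has one nonzero entry in each row and column, and connectedness fixes their positions. Hence on $U$
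$$g^{-1}\circ f(z)=\big(\varphi_1(z^{\pi(1)}),\dots,\varphi_K(z^{\pi(K)})\big)$$
for a permutation $\pi$ and strictly monotone functions $\varphi_i$. The set $U$ may be all of $\mathbb R^K$ or an arbitrarily small ball.

### 2.1 Degenerate β-Structures

Def. 3 lists three degeneracies, and Thm. 1 says that they account for every failure of identifiability (see supplementary for proof).

**Definition 3** (degeneracy). *A β-decoder is degenerate if one of the following holds on some open box in $\mathcal Z$.*

**(F)** Flat factor. *Some index $i$ has $\kappa_{ij}\equiv0$ for all $j\ne i$.*

**(P)** Pair. *There are $i\neq j$ and smooth functions $e,s$ of $(z^i,z^j)$ alone, with $e\ne0$ and $s^2+4e>0$, such that $V=A_i-eA_j$ lies in $\operatorname{span}(X_i,X_j)$ and*
$$\partial_is=\partial_je+sV^i-2V^j,\qquad e\,\partial_js=\partial_ie+s\,\partial_je-2eV^i-sV^j. \tag{1}$$

**(H)** Doubly additive hypersurface. *There are a set $I$ of $m\ge3$ indices and an immersion $F(z^I)\in\mathbb R^{m+1}$ with nondegenerate second fundamental form. It is additive both in $z^I$ and in a chart $w^I(z^I)$ that does not agree with $z^I$, and*
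$$G=Q(dF,dF)+2\sum_{k\notin I}\ell_k(z^k)(dF)\,dz^k+\sum_{k,l\notin I}G_{kl}\,dz^kdz^l. \tag{2}$$
*Here $Q$ is a constant symmetric bilinear form on $\mathbb R^{m+1}$, and each $\ell_k(z^k)$ is a linear form.*

**Theorem 1** (exact β-identifiability). *A β-decoder is strongly identifiable if and only if it is not degenerate.*

Case (H) is the least expected. The β-condition is intrinsic and allows non-additive decoders in any codimension. Yet, apart from (F) and (P), ambiguity requires an additive model with exactly one more output than it has factors.

### 2.2 Separating β-Structures

The next condition can be computed from finitely many derivatives of $G$ at a point.

**Definition 4** (separating point). *For $K\ge4$, a point is separating if, for all $i\neq j$, the vectors $(\kappa_{ik})_{k\ne i,j}$ and $(\kappa_{jk})_{k\ne i,j}$ are linearly independent. For $K=3$, it is separating if $\kappa_{12}\kappa_{13}\kappa_{23}\ne0$ and*
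$$\chi_k:=\partial_k\log\left|\frac{\kappa_{ik}}{\kappa_{jk}}\right|+\frac{\kappa_{jk}A_i^k-\kappa_{ik}A_j^k}{\kappa_{ij}}\ne0 \tag{3}$$
*for each cyclic permutation $(i,j,k)$ of $(1,2,3)$.*

**Theorem 2** (curvature test). *Let $f$ be a β-decoder with $K\ge3$.*

1. *Every β-chart agrees with $z$ at each separating point of its domain. If separating points are dense, $f$ is strongly identifiable.*
2. *Suppose every index has at least two neighbors at every point of a connected open set $U$. A β-chart on $U$ that agrees with $z$ at one point agrees with it on all of $U$. In particular, one separating point in $U$ suffices.*

To say what is generic, we describe β-structures by their metrics.

**Proposition 1.** *The chart $z$ is a β-chart if and only if $\partial_kG_{ij}=0$ whenever $k\notin\{i,j\}$, including the case $i=j$.*

Let $\mathcal G(\mathcal Z)$ be the set of smooth Riemannian metrics on $\mathcal Z$ with this property, with the topology of smooth convergence on compact sets. Every smooth Riemannian manifold embeds isometrically in some Euclidean space (Nash 1956), so each of these metrics comes from a β-decoder. Strong identifiability depends only on the metric.

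**Theorem 3** (sharp threshold). *For $K\ge3$, the strongly identifiable metrics contain a dense $G_\delta$ subset of $\mathcal G(\mathcal Z)$. For $K=2$, there are none.*

## 3 The Model

**Regularizing the Jacobian** The autoencoder of Pan, Niu, and Zhang (2023) enforces β-structure through orthogonal Jacobian columns, with the length of column $j$ depending only on $z^j$. Such a metric is flat, so (F) holds and the model needs global information such as the cube. Prop. 1 gives the exact constraint: entry $(i,j)$ of the Jacobian's Gram matrix may be a function of $(z^i,z^j)$. For $K\geq3$, Thm. 3 shows that generic data from this larger class need no constraint on the latent space.

**Additive decoders** Additive decoders are β-decoders, so the theory applies to them as well.

**Proposition 2.** *Let $K\ge3$, $D\ge K+2$ and $d\ge3$. For Lebesgue-almost every additive polynomial map $\mathbb R^K\to\mathbb R^D$ of degree at most $d$, every restriction that is a decoder is strongly identifiable.*

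The competitors here are all smooth β-decoders. They need be neither polynomial nor additive.

## 4 Related Work

**Connection to the Cube Theorem** For nondegenerate decoders, Thm. 1 gives the conclusion of Pan, Niu, and Zhang (2023) without a common latent space, a boundary, or equality of the whole images. It also shows that nondegeneracy is necessary for this. Their theorem remains informative for degenerate decoders on a full cube.

**Connection to Additive Decoders** For scalar factors, Lachapelle et al. (2023) assume that the $2K$ vectors $\partial_if,\partial_i^2f$ are independent, which forces $D\ge2K$, and they compare only additive decoders. Prop. 2 needs $K+2$ outputs and allows a larger class of competitors. Their work and its extensions (Brady et al. 2024; Matthes, Han, and Shen 2025) also cover vector-valued factors and some flat manifolds, which we do not. Passing from local to global disentanglement through connected slices, as after Def. 2, is standard in those papers.

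**Connection to Other Geometric Approaches** Syrota et al. (2025) identify the latent metric structure rather than individual coordinates. Cunningham (2026) selects a frame at a point from the Ricci tensor and the Hessian of the log-density. We identify coordinates on an open set and use no density.

**Connection to Classical Geometry** β-charts are classically called Chebyshev nets of the first kind, and we claim no novelty for the elementary Prop. 1 and Lemma 1. Lie and Wirtinger related doubly additive hypersurfaces, under analyticity and general position assumptions, to theta divisors of algebraic curves; see Little (1983). We do not use their theorem. Thm. 1 shows that such hypersurfaces arise even when no additive embedding is given. The case $K\ge4$ of Lemma 4 follows Thomas's (1936) derivation of the Codazzi equation from the Gauss equation. Lemma 6 adapts the fundamental theorem of affine hypersurfaces (Nomizu and Sasaki 1994).

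## 5 Examples

**A separating decoder** Fix $p\in\mathcal Z$, put $t=z-p$, and define
$$f_*(z)=\Big(z,\ \sum_i \tfrac12t_i^2,\ \sum_i\big(\tfrac i2t_i^2+\tfrac16t_i^3\big)\Big)\in\mathbb R^{K+2}. \tag{4}$$
This decoder is additive, and $A_i=O(|t|)$. The Gauss equation gives
$$\kappa_{ij}=1+(i+t_i)(j+t_j)+O(|t|^2).$$
At $p$, distinct indices satisfy $\kappa_{ik}\kappa_{jl}-\kappa_{il}\kappa_{jk}=(i-j)(k-l)\neq0$. For $K=3$ we get $\chi_k=(i-j)/((1+ik)(1+jk))\ne0$. So $p$ is separating for every $K\ge3$.

**A curved degenerate decoder** The paraboloid $f(z)=(z,|z|^2)$ has all $\kappa_{ij}>0$, but it is additive in every rotated chart. For $K\ge3$ it satisfies (H) with $F=f$. Nonzero curvature alone is therefore insufficient.

## 6 Conclusion

With at least three factors, the β-structure generically determines the factors from any patch of the data manifold, and Thm. 1 lists all exceptions. The results concern smooth decoders and an exactly known manifold. Noise and finite samples are not treated.

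## Supplementary

Throughout, $w$ is a second β-chart, $Y_a=\partial/\partial w^a$, and $P_a=Y_a\otimes dw^a$. The projection $P_a$ has entries $(P_a)^j_i=Y_a^j\,dw^a(X_i)$. The charts agree at a point exactly when all these matrices are diagonal, so agreement is a closed condition. Reparametrizing individual coordinates preserves the β-condition and the $P_a$. We often use that $\nabla_uY_a=0$ for $u\in\ker dw^a$, and likewise for $X_i$.

### A Basic Identities

**Proof of Prop. 1.** In a β-chart, $\partial_kG_{ij}=\langle\nabla_kX_i,X_j\rangle+\langle X_i,\nabla_kX_j\rangle=0$ for $k\notin\{i,j\}$. Conversely, under this condition $2\langle\nabla_iX_j,X_k\rangle=\partial_iG_{jk}+\partial_jG_{ik}-\partial_kG_{ij}$ vanishes for all $i\ne j$ and all $k$. ∎

**Lemma 1.** *In a β-chart,*
$$R(u,v,x,y)=\sum_{i<j}\kappa_{ij}(u^iv^j-u^jv^i)(y^ix^j-y^jx^i), \tag{5}$$
$$\partial_k\kappa_{ij}+\kappa_{ik}A_j^k+\kappa_{jk}A_i^k=0\qquad(i,j,k\text{ distinct}). \tag{6}$$
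*If $i\neq j$ and $A_i^j=0$ on an open set, then $\kappa_{ij}=0$ there.*

*Proof.* We have $R(X_i,X_j)X_k=0$ for $k\notin\{i,j\}$. By antisymmetry, $R(X_i,X_j,X_k,X_l)=0$ unless $\{k,l\}=\{i,j\}$. This gives (5). Eq. (6) is the second Bianchi identity
$$(\nabla_kR)(X_i,X_j,X_j,X_i)+(\nabla_jR)(X_k,X_i,X_j,X_i)+(\nabla_iR)(X_j,X_k,X_j,X_i)=0,$$
evaluated term by term. Finally, $\nabla_jA_i=R(X_j,X_i)X_i=\kappa_{ij}\operatorname{grad}z^j$. The $j$-th component of this equation is $\partial_jA_i^j+A_i^jA_j^j=\kappa_{ij}|dz^j|^2$. ∎

**Lemma 2.** *For every $a$ and all distinct $i,j,k$,*
$$(P_a)^j_i\,\kappa_{jk}=(P_a)^i_j\,\kappa_{ik}. \tag{7}$$

*Proof.* Put $Y=Y_a$, $\theta=dw^a$ and $J(u,y)=R(u,Y,Y,y)$. Since $R(u,v)Y=0$ for $u,v\in\ker\theta$,
$$R(u,v,Y,y)=\theta(v)J(u,y)-\theta(u)J(v,y).$$
By (5), $J_{ik}=-\kappa_{ik}Y^iY^k$ for $i\ne k$. Taking $(u,v,y)=(X_i,X_j,X_k)$ gives
$$0=Y^k\big(\theta_iY^j\kappa_{jk}-\theta_jY^i\kappa_{ik}\big).$$
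This proves (7) where $Y^k\ne0$. Where $Y^k=0$, take $(u,v,y)=(X_k,X_i,X_k)$ to get $\kappa_{ik}Y^i=\theta_iJ_{kk}$. Similarly $\kappa_{jk}Y^j=\theta_jJ_{kk}$, so both sides of (7) equal $\theta_i\theta_jJ_{kk}$. ∎

A form $h=\sum_i h_i(dz^i)^2$ is diagonal in $w$ exactly when every $P_a$ is $h$-self-adjoint, that is, when
$$(P_a)^j_i\,h_j=(P_a)^i_j\,h_i\qquad\text{for all }a,i,j. \tag{8}$$

**Lemma 3.** *Condition (P) holds for $(i,j)$ if and only if there are nowhere zero, everywhere distinct functions $\mu,\mu'$ of $(z^i,z^j)$ such that $W=X_i+\mu X_j$ and $W'=X_i+\mu'X_j$ satisfy $\nabla_{W'}W\in\mathbb RW$ and $\nabla_WW'\in\mathbb RW'$.*

*Proof.* Put $s=\mu+\mu'$ and $e=-\mu\mu'$, so that $\mu,\mu'$ are the roots of $t^2=st+e$. They are real, distinct and nonzero exactly when $s^2+4e>0$ and $e\neq0$. We have $\nabla_{W'}W=W'(\mu)X_j+V$, and symmetrically for $\nabla_WW'$. So the two conditions say that $V\in\operatorname{span}(X_i,X_j)$ and
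$$\partial_i\mu+\mu'\partial_j\mu=\mu V^i-V^j,\qquad \partial_i\mu'+\mu\,\partial_j\mu'=\mu'V^i-V^j.$$
Combining these equations with the independent weights $(1,1)$ and $(\mu',\mu)$ gives (1). For the second combination, use $\mu'^2\partial_j\mu+\mu^2\partial_j\mu'=e\,\partial_js-s\,\partial_je$. ∎

### B Curvature of Hypersurface Type

For a symmetric bilinear form $h$, define $L$ and the Codazzi defect $C$ by
$$\langle Lu,x\rangle=h(u,x),\qquad C(u,v,x)=(\nabla_uh)(v,x)-(\nabla_vh)(u,x).$$
If $h=\sum_ih_i(dz^i)^2$ and $\kappa_{ij}=\rho h_ih_j$ for $i\neq j$, then (5) becomes
$$R(u,v)x=\rho\big(h(v,x)Lu-h(u,x)Lv\big). \tag{9}$$

**Lemma 4.** *Let $K\geq3$ and $\kappa_{ij}=\rho h_ih_j$ for $i\ne j$, with $\rho=\pm1$ and all $h_i$ nowhere zero. Then $h$ is diagonal in every β-chart. If $K\ge4$, then $C=0$.*

*If $K=3$, let $\omega$ be the Riemannian volume form, and define $E$ and $T$ by*
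$$C(u,v,x)=\omega(u,v,Ex),\qquad T(x,y)=h(Ex,y).$$
*Then $T$ is symmetric and has zero diagonal in every β-chart. For cyclic $(i,j,k)$, the entry $T(X_i,X_j)$ is a nonzero multiple of $\chi_k$.*

*Proof.* Eq. (7) gives (8), so $h$ is diagonal in every β-chart. It follows that $C$ vanishes on any three distinct coordinate vectors of such a chart. The remaining components are
$$C(X_k,X_i,X_i)=\partial_kh_i+h_kA_i^k=:h_ic_{ki}\qquad(k\neq i).$$
Eq. (6) says that $c_{ki}+c_{kj}=0$ for distinct $i,j,k$. If $K\ge4$, there are three indices other than $k$, which forces $c_{ki}=0$.

Let $K=3$. The vanishing of $C$ on distinct coordinate vectors means that $E$, and hence $T$, has zero diagonal. For cyclic $(i,j,k)$ and $\omega_0=\omega(X_1,X_2,X_3)$,
$$T(X_i,X_j)=h_ih_jc_{ki}/\omega_0=-h_ih_jc_{kj}/\omega_0=T(X_j,X_i).$$
Finally, $2c_{ki}=c_{ki}-c_{kj}=\chi_k$. ∎

In dimension three, (7) alone cannot determine the frame. The next lemma supplies the missing rigidity.

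**Lemma 5.** *In Lemma 4 let $K=3$. Suppose that the six lines $\mathbb RX_i,\mathbb RY_a$ are distinct on an open set. Then $\det T=0$ on that set. If $T$ is not identically zero there, (P) holds on some box.*

*Proof.* Suppose first that $T$ is nondegenerate on a small ball. We show that a nowhere zero multiple of $T$ is parallel, and derive a contradiction.

*Step 1: the form of $\nabla T$.* Let $x$ be one of the six coordinate fields. Then $T(x,x)=0$, and $\nabla_ux=0$ whenever $h(u,x)=0$. So the covector $B(x):u\mapsto(\nabla_uT)(x,x)$ is proportional to $h(\cdot,x)$.

At a fixed point, parametrize the conic $T(x,x)=0$ by a quadratic polynomial $x(\lambda)$, with the six lines at finite values of $\lambda$. Choose a basis of covectors in which $h(\cdot,x(\lambda))=(1,\lambda,\lambda^2)$. The components $B_0,B_1,B_2$ of $B(x(\lambda))$ have degree at most four. The polynomials $B_1-\lambda B_0$ and $B_2-\lambda B_1$ have degree at most five and six roots, so they vanish.

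Hence $\deg B_0\le2$, and $B_0=2\eta(x(\lambda))$ for a covector $\eta$. A quadratic form vanishing on the conic is a multiple of $T$. Thus, for a covector $\sigma$ and all $u,x$,
$$(\nabla_uT)(x,x)=\sigma(u)T(x,x)+2h(u,x)\eta(x). \tag{10}$$
Restricting to the conic shows that $\eta$, and then $\sigma$, is unique. So both are smooth.

*Step 2: $\sigma$ is exact.* The Ricci identity and the first Bianchi identity give, with cyclic sums over $u,v,y$,
$$\sum_{\rm cyc}(\nabla_uC)(v,y,x)=-\sum_{\rm cyc}h(y,R(u,v)x).$$
The right side vanishes by (9), because $h(y,Lu)$ is symmetric in $y,u$. Since $\omega$ is parallel, this says $\nabla_pE^p_q=0$. In this step repeated indices are summed, $h^{sr}$ and $T^{sr}$ denote inverse matrices, and determinants are taken relative to $G$.

By the symmetry of $T$, we have $h^{sr}C_{spr}=\omega_{spq}h^{sr}h^{qt}T_{tr}=0$. Therefore
$$h^{sr}\nabla_sh_{pr}=h^{sr}\nabla_ph_{sr}=\partial_pH,\qquad H:=\log|\det h|.$$
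From $T_{rq}=h_{rp}E^p_q$ we get $h^{sr}\nabla_sT_{rq}=(\partial_pH)E^p_q$. By (10), the same expression equals $\sigma_pE^p_q+4\eta_q$. Hence $4\,\eta\circ E^{-1}=dH-\sigma$. Contracting (10) with $T^{-1}$ now gives
$$d\log|\det T|=3\sigma+2\,\eta\circ E^{-1}=\tfrac52\sigma+\tfrac12dH.$$
So $\sigma=d\psi$ for a function $\psi$.

*Step 3: $\eta=0$.* Put $T'=\exp(-\psi)T$ and $\eta'=\exp(-\psi)\eta$. Then $(\nabla_uT')(x,x)=2h(u,x)\eta'(x)$. Given $x\ne0$, let $u,v$ be a basis of $\ker h(\cdot,x)$. The Ricci identity gives
$$-2T'(R(u,v)x,x)=2C(u,v,x)\,\eta'(x).$$
The left side is zero by (9). The covector $\omega(u,v,\cdot)$ is a nonzero multiple of $h(\cdot,x)$, so $C(u,v,x)$ is a nonzero multiple of $T(x,x)$. Thus $T(x,x)\eta'(x)=0$ for all $x$, and $\eta'=0$.

Now $T'$ is parallel, so every $R(u,v)$ annihilates it. All $\kappa_{ij}$ are nonzero, so these operators span $\mathfrak{so}(3)$. Hence $T'$ is a multiple of $G$. But $T'(X_1,X_1)=0$ and $G$ is positive definite, so $T'=0$. This contradiction proves $\det T=0$.

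*Step 4: degenerate $T\ne0$.* In either chart, the determinant of the matrix of $T$ is twice the product of its three off-diagonal entries. After shrinking and relabeling, $T(X_2,X_3)=T(Y_2,Y_3)=0$ on a box where $T\neq0$. The quadratic form $T$ then factors as $dz^1\cdot\zeta$ with $\zeta(X_1)=0$, and as $dw^1\cdot\zeta'$ with $\zeta'(Y_1)=0$.

The covectors $dz^1$ and $dw^1$ are not proportional, since they are $h$-dual to the distinct lines $\mathbb RX_1$ and $\mathbb RY_1$. Unique factorization therefore gives $dw^1(X_1)=dz^1(Y_1)=0$.

So $w^1$ is a function of $(z^2,z^3)$, and $Y_1\in\operatorname{span}(X_2,X_3)$. The coefficients of $Y_1$ are independent of $z^1$, because $\nabla_1Y_1=0$. Choose a local first integral $q(z^2,z^3)$ of $Y_1$ with $dq\ne0$. Then $(w^1,q)$ is a chart of the $(z^2,z^3)$-plane. Its coordinate fields are $Y_1$ and a field $N\in\ker dw^1$, so $\nabla_{Y_1}N=\nabla_NY_1=0$.

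The field $Y_1$ is proportional to neither $X_2$ nor $X_3$. The same then holds for $N$, which is $h$-orthogonal to $Y_1$. Lemma 3, applied to multiples of $Y_1$ and $N$, gives (P). ∎

**Lemma 6.** *Let $S$ be a Riemannian manifold of dimension $m\ge3$. Suppose that a nondegenerate $h$ satisfies (9) for some function $\rho$, and that for some 1-form $\tau$,*
$$C(u,v,x)=\tau(u)h(v,x)-\tau(v)h(u,x). \tag{11}$$
*Then locally there is an immersion $F:S\to\mathbb R^{m+1}$ with $\operatorname{Hess}F=h\otimes\xi$ for a transversal field $\xi$. The metric equals $Q(dF,dF)$ for a constant $Q$. If $\operatorname{Hess}\phi=\lambda h$ for functions $\phi,\lambda$, then $d\phi=\ell(dF)$ for a constant linear form $\ell$.*

*Proof.* Since $m\ge3$ and $h$ is nondegenerate, we have:

(∗) A form $\zeta$ of degree at most two vanishes if $\zeta\wedge h(\cdot,x)=0$ for all $x$.

On the bundle $TS\oplus\mathbb R\xi$, define the connection
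$$\bar\nabla_ux=\nabla_ux+h(u,x)\xi,\qquad \bar\nabla_u\xi=-\rho Lu-\tau(u)\xi.$$
By (9) and (11), its curvature $\Omega$ satisfies $\Omega x=0$ for all tangent fields $x$. Differentiating and using the Bianchi identity gives $(\Omega\xi)\wedge h(\cdot,x)=0$. By (∗), $\bar\nabla$ is flat.

Locally identify the bundle with $\mathbb R^{m+1}$ by a parallel frame. The inclusion of $TS$ is a closed vector-valued 1-form, because $\nabla$ is torsion-free and $h$ is symmetric. Its primitive $F$ is an immersion with $\operatorname{Hess}F=h\otimes\xi$.

Let $\xi^*$ be the functional giving the coefficient of $\xi$, so that $(\bar\nabla_u\xi^*)(x)=-h(u,x)$. Extend the metric to a form $Q$ by $Q(x,\xi)=0$ and $Q(\xi,\xi)=\rho$. Direct substitution shows that $\bar\nabla Q$ vanishes when either argument is tangent. So $\bar\nabla Q=\zeta\otimes\xi^*\otimes\xi^*$ for a 1-form $\zeta$. By flatness, its exterior covariant derivative is zero. Evaluating this on $(x,\xi)$ gives $\zeta\wedge h(\cdot,x)=0$, so $Q$ is constant by (∗).

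Similarly, extend $d\phi$ to $\ell$ by $\ell(\xi)=\lambda$. Then $\bar\nabla\ell=\zeta'\otimes\xi^*$, and the same argument gives $\zeta'=0$. ∎

### C Proof of Theorem 1

**Each degeneracy gives a second chart.**

Suppose (F) holds for $i$ on a box with center $p$. Extend $X_i$ from the slice $z^i=p^i$ to a field $\xi$ by parallel transport along the $z^i$-curves. For $j\ne i$, the field $\nabla_j\xi$ vanishes on the slice. It is parallel along those curves, because $R(X_i,X_j)=0$ by (5). So $\xi$ is parallel, and near $p$ the manifold is a Riemannian product of an interval tangent to $\xi$ and another manifold.

Write the inverse of the chart $z$ as $(\psi_0,\psi')$ in this product. The β-condition consists of additivity of $\psi_0$ and a condition on $\psi'$ alone. It is therefore preserved when we add $z^j-p^j$ to $\psi_0$, for some $j\ne i$. At $p$, this adds a nonzero multiple of $X_i$ to $X_j$ and leaves the other vectors unchanged. We obtain a local β-chart that disagrees with $z$.

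Suppose (P) holds, and normalize the fields $W,W'$ of Lemma 3 to unit length. Each is then parallel along the other, so they commute. By Prop. 1 their coefficients depend only on $(z^i,z^j)$. Hence they are the coordinate fields of a local chart of that plane, and they are parallel along every $X_k$ with $k\neq i,j$. Keeping the other coordinates gives a β-chart that disagrees with $z$.

Suppose (H) holds. Each $\partial F/\partial w^a$ depends locally on $w^a$ alone. By (2) and Prop. 1, $(w^I,z^{I^c})$ is a β-chart, and it disagrees with $z$.

**A second chart gives a degeneracy.**

Let $w$ disagree with $z$ somewhere, and assume that (F) holds on no box. Shrink to a box $U$ on which the charts disagree and each function $\kappa_{ij}$ and $(P_a)^j_i$ vanishes either identically or nowhere. Every index then has a neighbor.

Define the *mixing graph* by joining $i\neq j$ when some $(P_a)^j_i$ or $(P_a)^i_j$ is nonzero. It has a connected component $I$ of size $m\ge2$. The projection $\sum_{i\in I}X_i\otimes dz^i$ commutes with every $P_a$, so it is a sum of $m$ of them. After relabeling $w$, the coordinates $w^I$ depend only on $z^I$, and $w^{I^c}$ depend only on $z^{I^c}$.

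*Step 1: if $dw^b$ is proportional to $dz^i$ on an open set, then $i$ is isolated in the mixing graph.*

Reparametrize locally so that $w^b=z^i$, and put $N=Y_b-X_i$. Then $N^i=0$, and $\nabla_jN=0$ for $j\ne i$. The $i$-th component of this equation is $N^jA_j^i=0$. Also $R(X_l,X_j)N=0$ for distinct $j,l\ne i$, so (5) gives $N^j\kappa_{jl}=0$.

If $N^j\neq0$ on an open set, then $A_j^i=0$ there, and Lemma 1 gives $\kappa_{ij}=0$. The index $j$ would have no neighbor. Hence $N=0$ and $P_b=X_i\otimes dz^i$. Since $P_aP_b=P_bP_a=0$ for $a\ne b$, the claim follows.

*Step 2: if $m=2$, then (P) holds.*

Let $I=\{i,j\}$. If a coefficient of $Y_i$ or $Y_j$ in the basis $X_i,X_j$ vanished on an open set, one of $dw^i,dw^j$ would be proportional to one of $dz^i,dz^j$ there. Step 1 excludes this. So all four coefficients are nonzero on a smaller box, and Lemma 3 gives (P).

From now on, $m\ge3$.

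*Step 3: if $i\ne j$ lie in $I$ and some $(P_a)^j_i\neq0$, then $j$ has a neighbor other than $i$.*

Suppose that $i$ is the only neighbor of $j$. There are two cases.

First, suppose $j$ is also the only neighbor of $i$. Every $l\notin\{i,j\}$ then has a neighbor $k\notin\{i,j\}$. Apply (7) to the pair $l,j$. With third index $i$ it gives $(P_b)^j_l=0$, and with third index $k$ it gives $(P_b)^l_j=0$, for all $b$. The same holds with $i$ and $j$ exchanged. So $I=\{i,j\}$, a contradiction.

Second, suppose $i$ has a neighbor $k\ne j$. Then (7) gives $(P_b)^i_j=0$ for all $b$. Choose $b$ with $Y_b^i\ne0$ on an open set. There $dw^b(X_j)=0$. By (5), the 2-form $R(X_j,Y_b,\cdot,\cdot)$ is a nonzero multiple of $dz^i\wedge dz^j$. By (5) in the chart $w$, it is divisible by $dw^b$. Thus $dw^b\in\operatorname{span}(dz^i,dz^j)$, and so $dw^b$ is proportional to $dz^i$. This contradicts Step 1.

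*Step 4: the common diagonal form.*

Let $(P_a)^j_i\ne0$, with $i\ne j$ in $I$. Step 3 and (7) show that $(P_a)^i_j\ne0$ too. With $t=(P_a)^j_i/(P_a)^i_j$, we obtain
$$\kappa_{ik}=t\,\kappa_{jk}\qquad\text{for all }k\notin\{i,j\}. \tag{12}$$
Such relations compose. If (12) holds for $(i,j,t)$ and $(j,l,t')$ with $i\neq l$, it holds for $(i,l,tt')$. This is immediate for $k\ne j$, and for $k=j$ we have $\kappa_{ij}=t'\kappa_{il}=tt'\kappa_{lj}$.

Using a spanning tree of $I$, we therefore obtain smooth nowhere zero functions $h_i$ such that (12) holds with $t=h_i/h_j$ for all distinct $i,j\in I$. The ratio $\kappa_{ij}/(h_ih_j)$ is then the same for any two pairs in $I$ sharing an index. So $\kappa_{ij}=\rho h_ih_j$ on $I$ for a single function $\rho$.

On an edge of the mixing graph, Step 3 makes the factor $t$ in (12) unique. Hence $h=\sum_{i\in I}h_i(dz^i)^2$ satisfies (8) and is diagonal in $w^I$. Since $I$ is connected, (8) also shows that every form diagonal in both $z^I$ and $w^I$ is a multiple of $h$.

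*Step 5: the slices.*

Consider the slices $S$ of $U$ on which $z^{I^c}$ is constant. By Prop. 1, they all carry the same metric in the coordinates $z^I$, and both $z^I$ and $w^I$ are β-charts for it. The second fundamental form of $S$ in $\mathcal M$ is diagonal in both charts. It therefore equals $h\otimes\nu$ for a normal field $\nu$. By the Gauss equation, the curvature of $S$ has the form (9), with coefficient $\rho_S=\rho+|\nu|^2$.

For $k\notin I$ and fixed $z^k$, the 1-form $\sum_{i\in I}G_{ki}\,dz^i$ is closed by Prop. 1. Let $\phi_k$ be a primitive. Since $X_k$ is parallel along $S$,
$$\operatorname{Hess}^S\phi_k=\langle X_k,\nu\rangle\,h. \tag{13}$$
We claim that either (P) holds or, after rescaling $h$, Eq. (11) holds on an open part of some slice.

Suppose $\nu\ne0$ at some point. Then $\langle X_k,\nu\rangle\ne0$ nearby for some $k\notin I$. On the slice through that point, rescale $h$ so that $h=\operatorname{Hess}^S\phi_k$, and adjust $\rho_S$ accordingly. The Ricci identity gives $C(u,v,x)=-d\phi_k(R^S(u,v)x)$. This is (11) with $\tau=-\rho_S\,d\phi_k\circ L$.

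Suppose instead that $\nu\equiv0$. Then $A_i^k=0$ for $i\in I$ and $k\notin I$, so $\kappa_{ik}=0$ by Lemma 1. Every index has a neighbor, so $\rho$ vanishes nowhere, and we rescale $h$ to make $\rho_S=\rho=\pm1$.

- If $m\ge4$, Lemma 4 applied to $S$ gives $C=0$.
- If $m=3$, the six coordinate lines are distinct. Indeed, $\mathbb RY_a=\mathbb RX_i$ would give $P_a=X_i\otimes dz^i$ by $h$-orthogonality, which isolates $i$ in the mixing graph. By Lemma 5, either $C=0$ or (P) holds on $S$. In the latter case (P) holds in $\mathcal M$ too, because the slices are totally geodesic and all have the same metric.

This proves the claim.

*Step 6: the hypersurface.*

If (P) does not hold, Lemma 6 gives an immersion $F(z^I)$ on a smaller box. Its Hessian is $h\otimes\xi$, so its second fundamental form is nondegenerate. In a β-chart, mixed partial derivatives equal the off-diagonal Hessian entries. Hence $F$ is additive in both $z^I$ and $w^I$.

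The metric of the slices is $Q(dF,dF)$. For each value of $z^k$, Eq. (13) shows that $\operatorname{Hess}^S\phi_k$ is diagonal in both charts, so it is a multiple of the chosen $h$. Lemma 6 then gives $d\phi_k=\ell_k(z^k)(dF)$. This is (2), so (H) holds. ∎

### D Proofs of Theorems 2 and 3 and Proposition 2

**Proof of Thm. 2.** (1) Let $p$ be separating. If $K\ge4$, Eq. (7) and linear independence force $(P_a)^j_i=0$ at $p$ for all $i\ne j$.

If $K=3$, then near $p$ we can write $\kappa_{ij}=\rho h_ih_j$ with $\rho=\operatorname{sign}(\kappa_{12}\kappa_{13}\kappa_{23})$. By Lemma 4 and (3), $T$ is nondegenerate at $p$. By Lemma 5, the six coordinate lines cannot be distinct at $p$, so $\mathbb RY_a=\mathbb RX_i$ for some $a,i$. The other two vectors $Y_b$ lie in the $h$-orthogonal plane $\operatorname{span}(X_j,X_k)$ and are $T$-null. Since $T(X_j,X_k)\ne0$, the only null lines of this plane are $\mathbb RX_j$ and $\mathbb RX_k$. So the charts agree at $p$.

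The statement about dense sets follows because agreement is a closed condition.

(2) It suffices to show that agreement is also an open condition on $U$. Suppose the charts agree at $p$. By Prop. 1 we may reparametrize and relabel near $p$ so that both frames consist of unit vectors and coincide at $p$.

Write $\hat A_a=\nabla_{Y_a}Y_a$. For distinct $a,b,c$, differentiating $R(Y_a,Y_b,Y_b,Y_c)=0$ along $Y_a$ gives
$$dw^c(\hat A_a)\,R(Y_c,Y_b,Y_b,Y_c)=-(\nabla_{Y_a}R)(Y_a,Y_b,Y_b,Y_c).$$
For each $c\ne a$, choose a neighbor $b\ne a$ of $c$ at $p$. Near $p$, this expresses $dw^c(\hat A_a)$ as a smooth function of the point and the frame. The relation $\langle\hat A_a,Y_a\rangle=0$ determines the remaining component.

Since $\nabla_uY_a=dw^a(u)\hat A_a$, the frame solves a smooth ordinary differential equation along each ray from $p$. The frame of $z$ solves the same equation with the same initial value. So the two frames coincide near $p$. ∎

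For the remaining proofs, note that Def. 4 is equivalent to $\Delta\neq0$ for a single polynomial $\Delta$ in the entries of $G$ and their derivatives. To obtain $\Delta$, express linear independence by sums of squared minors, clear denominators, and multiply the resulting conditions.

**Proof of Thm. 3.** Let $K\ge3$. The symmetric tensors satisfying the linear condition of Prop. 1 form a Fréchet space. The set $\mathcal G(\mathcal Z)$ is a convex $G_\delta$ subset of it, and hence a Baire space.

Fix $p\in\mathcal Z$. The metrics for which $p$ is separating form an open set. To see that this set is dense, let $G_*$ be the metric of (4). For any $G\in\mathcal G(\mathcal Z)$, the value of $\Delta$ at $p$ for $(1-t)G+tG_*$ is a polynomial in $t$. It is nonzero at $t=1$, so it is nonzero for all sufficiently small $t>0$. Now intersect these open dense sets over a countable dense set of points $p$, and apply Thm. 2.

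For $K=2$ we use the classical local existence theorem for Chebyshev nets (Bieberbach 1926; see also Ghys 2011). On a smooth Riemannian surface, any two smooth curves crossing transversally at $p$ are, near $p$, the axes of a chart with $G_{11}=G_{22}=1$. Such a chart is a β-chart by Prop. 1. Choosing the curves in directions other than $X_1,X_2$ gives one that disagrees with $z$. ∎

**Proof of Prop. 2.** For additive polynomial maps, $\Delta$ is a polynomial in the coefficients and in $z$. It is not identically zero, by (4) padded with zero outputs. For almost every choice of coefficients it is therefore a nonzero polynomial in $z$. Separating points are then dense, and Thm. 2 applies. ∎
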